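# Capacity Allocation with Preferred Service Completion Times: An Optimal Index Policy for Every Planning Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In curbside pickup, an order may be prepared early at a loss of freshness, or left until its due period at the risk of overtime. Çavdar and Işık (2020) modeled this trade-off as a Markov decision process and proved that a threshold policy is optimal when the planning horizon has two periods. We determine an average-cost optimal policy for every horizon and every capacity. We assume that the early service cost is convex and nondecreasing, and that the arrival vectors are i.i.d., have finite mean, and are zero with positive probability. The policy serves jobs in order of due date, using thresholds that are monotone in the later orders. Our main result identifies the thresholds: a job is served early exactly when capacity remains and the overtime cost exceeds a Gittins-type index of the queue. The index is defined on the uncontrolled, non-idling system and does not depend on the overtime cost. When early service is costly, we deduce that a $(1+\varepsilon)$-optimal policy needs to inspect only a number of due dates determined by $\varepsilon$ and the cost ratio. We also show that fixed thresholds can lose a factor approaching $K-1$ on a horizon of $K$ periods when orders arrive in batches.

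## 1 Introduction

Grocery pickup services let a customer order online and choose when to collect the order. The store therefore knows part of its future workload and can use quiet periods to prepare for busy ones. Working ahead has a price, since packed goods take up space and deteriorate. Waiting also has a price, since later arrivals may fill the remaining capacity and force overtime.

Çavdar and Işık (2020) introduced a queuing model of this decision. Each job is due within a rolling horizon of $K$ periods, and $M$ jobs can be served per period with regular capacity. Early service costs $c_e$ per job and period, and overtime costs $c_o$ per job. Their main theorem concerns $K=2$. It states that the optimal number of early services is monotone in the number of jobs due next period, so that a threshold policy is optimal. They give the threshold for $M=1$ and treat longer horizons heuristically.

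When $K=2$, the queue left after service is a single number. For larger $K$ it is a vector, the number of states grows exponentially, and a new order can be more urgent than one that has already been prepared. We treat all $K$ and $M$, for i.i.d. arrival vectors and convex early service costs (Assumptions A1 and A2 below). These assumptions include the model of Çavdar and Işık. The results are as follows.

1. An optimal policy serves in order of due date and has one threshold per due date. Each threshold is a nonincreasing function of the numbers of later jobs (Theorem 1).
2. The thresholds are the level sets of one index $\gamma$. With queue $r$ and a free server, the most urgent job is served early if and only if $\gamma(r)<c_o$. The index is a ratio of expected earliness cost to overtime probability in the non-idling system, minimized over stopping times (Theorem 2).
3. Suppose that the ratio $\rho$ of $c_o$ to the cost of serving one period early is finite and exceeds one. A truncated index gives a $(1+\varepsilon)$-optimal policy that inspects $O(\rho\log(2\rho/\varepsilon))$ due dates. For fixed $\rho$ and $M$, the number of operations needed to compute it is polynomial in $1/\varepsilon$ and independent of $K$ (Theorem 3).

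Section 2 reviews related work and Section 3 gives the model. Section 4 derives the optimal policy. Section 5 solves two-period systems and constructs the near-optimal policy. Section 6 examines fixed thresholds, and Section 7 concludes.

## 2 Literature Review

The closest work is Çavdar and Işık (2020), whose model and operator approach we adopt. A journal version appeared in 2022; our references to numbered results are to the arXiv version. Boran, Çavdar and Işık (2024) add admission control and customer classes. They partially characterize suboptimal actions and use this in exact and approximate algorithms. Farahani, Dawande and Janakiraman (2022) study pickup queues with a common quoted time, and compare static threshold policies with lower bounds.

A second related area is production with advance demand information. Özer and Wei (2004) establish the optimality of state-dependent policies under limited capacity. Wijngaard and Karaesmen (2007) show that orders can be aggregated when the customer lead time is short enough. In those models a finished unit can fill any order. Here a prepared order belongs to one customer and cannot be given to a more urgent arrival.

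Our methods draw on two lines of work. The first propagates multimodularity, or equivalently $L^\natural$-convexity, through dynamic programming operators (Hajek 1985, Murota 2003, Koole 2007, Zipkin 2008, Li and Yu 2014), using the lattice arguments of Topkis (1978). Theorem 1 is an application of this method.

The second concerns indices and stopping. Our index has the form introduced by Gittins (1979), in the undiscounted version that Dumitriu, Tetali and Winkler (2003) call the grade. Karatzas and Shreve (1984) identify the derivative of a singular control value function with the value of a stopping problem, and Theorem 2 is in that spirit. Its proof shows that a worthwhile early service is not regretted as the due date approaches, which resembles the condition of Veinott (1965) for optimality of myopic policies. Niño-Mora (2006) derives indices for single make-to-order and make-to-stock queues. Yu, Xu and Tong (2018) obtain Whittle indices for a relaxation of deadline scheduling. Our index is a function of the whole due-date profile and is exactly optimal.

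To our knowledge, three features are new for this model: (i) an optimal policy structure for arbitrary horizons, (ii) a formula for the thresholds that does not involve the value function, and (iii) a performance guarantee that is uniform in the horizon.

## 3 Problem Formulation

Fix integers $K\ge2$ and $M\ge1$. The *lead time* of a job is the number of periods until it is due. The state, observed after arrivals, is $x=(x_0,\dots,x_{K-1})\in\mathcal X=\mathbb Z_+^K$, where $x_j$ counts the jobs with lead time $j$. Let $e_j$ be the unit vectors, and put $|x|=\sum_jx_j$ and $P_j(x)=x_0+\dots+x_j$, with $P_{-1}=0$.

Overtime costs $c_o>0$ per job. Serving a job with lead time $j$ costs $c(j)$, where $c(0)=0$. Write $d_j=c(j)-c(j-1)$ and $\langle c,x\rangle=\sum_jc(j)x_j$. We assume the following throughout.

- **A1.** The arrival vectors $a^1,a^2,\dots$ are independent copies of a random vector $a\in\mathcal X$ with $\mathbb E|a|<\infty$ and $\mathbb P(a=0)>0$.
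- **A2.** $0\le d_1\le d_2\le\dots\le d_{K-1}$.

Çavdar and Işık take $c(j)=jc_e$ and independent, bounded components $a_j$, also with $\mathbb P(a=0)>0$. We allow dependent and unbounded components.

All $x_0$ due jobs must be served, and any regular capacity left over may be used for early service. Thus at most $m(x)=\max\{M,x_0\}$ jobs are served. We describe an action by the queue $r$ that it leaves, so that $y=x-r$ is the vector of served jobs. Let
$$\mathcal R=\{r\in\mathcal X:r_0=0\},\qquad \mathcal R(x)=\{r\in\mathcal R:\ r\le x,\ |x|-|r|\le m(x)\}.$$
Choosing $r\in\mathcal R(x)$ costs
$$u(x,r)=c_o(x_0-M)^++\langle c,x-r\rangle .$$
The next state is $Sr+a$, where $Sr=(r_1,\dots,r_{K-1},0)$. The objective is the long-run average expected cost, defined as a limit superior. The optimality equation is
$$g+h(x)=\min_{r\in\mathcal R(x)}\{u(x,r)+\mathbb E\,h(Sr+a)\}.\tag{1}$$

We also use the following notation.

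- $\ell(x)$ is the smallest lead time in $x$, with $\ell(0)=\infty$. A job with this lead time is the *first* job.
- $Dx=x-e_{\ell(x)}$ is the queue without its first job, with $D0=0$.
- $x^{\ge j}$ is $x$ with the coordinates below $j$ set to zero.
- $r\preceq r'$ means that $P_j(r)\le P_j(r')$ for all $j$.

Adding a job or making a job more urgent moves a queue up in the order $\preceq$. Since $P_j(Dx)=(P_j(x)-1)^+$, the map $D$ preserves this order.

**Example.** Let $K=3$, $M=3$ and $x=(1,1,2)$. Serving in order of due date leaves one of $Dx=(0,1,2)$, $D^2x=(0,0,2)$ and $D^3x=(0,0,1)$. The corresponding costs are $0$, $c(1)$ and $c(1)+c(2)$.

## 4 Monotonicity and Index Form of the Optimal Policy

### 4.1 Threshold structure

Define an *arrival operator* and a *service operator* by
$$T_af(r)=\mathbb E f(Sr+a)-\langle c,r\rangle,\qquad T_sG(x)=\langle c,x\rangle+c_o(x_0-M)^++\min_{r\in\mathcal R(x)}G(r).$$
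Equation (1) then reads $g+h=T_sT_ah$.

For a nondecreasing integer vector $v=(v_0,\dots,v_K)$, define $\partial v\in\mathcal X$ by $(\partial v)_j=v_{j+1}-v_j$. A function $f$ on $\mathcal X$ is *multimodular* if
$$f(\partial(v\vee v'))+f(\partial(v\wedge v'))\le f(\partial v)+f(\partial v')$$
for all such $v,v'$. For functions on $\mathcal R$ we use the same definition, restricted to vectors with $v_0=v_1$.

Let $\mathcal F$ be the class of multimodular functions on $\mathcal X$ that satisfy
$$0\le f(x+e_j)-f(x)\le c_o,\qquad f(x+e_{j+1})-f(x+e_j)\le d_{j+1}.\tag{2}$$
Let $\mathcal G$ be the class of multimodular functions on $\mathcal R$ that satisfy
$$-c(j)\le G(r+e_j)-G(r)\le c_o-c(j),\qquad G(r+e_{j+1})\le G(r+e_j).\tag{3}$$
Each inequality is required whenever its arguments lie in the domain. All lemmas are proved in Appendix A.

**Lemma 1.** *If $f\in\mathcal F$, then $T_af\in\mathcal G$.*

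**Lemma 2.** *If $G\in\mathcal G$, then $T_sG\in\mathcal F$, and*
$$\min_{r\in\mathcal R(x)}G(r)=\min\big\{G(D^zx):\ x_0\le z\le\min\{m(x),|x|\}\big\}.$$

**Lemma 3.** *Equation (1) has a solution with $h\in\mathcal F$. The constant $g$ is the optimal average cost from every initial state, and every policy that attains the minimum in (1) is optimal.*

Fix this $h$ and let $G=T_ah$. For $r\in\mathcal R$ define
$$\Delta(r,j)=G(r)-G(r-e_j)\quad(r_j\ge1),\qquad B(r)=G(r)-G(Dr)\quad(r\neq0),$$
and set $B(0)=-\infty$. Thus $B(r)$ is the net benefit of serving the first job of $r$ now.

**Lemma 4.** *The function $\Delta(r,j)$ is nondecreasing in each coordinate of $r$. If $r\preceq r'$, then $B(r)\le B(r')$.*

Let $\pi^*$ be the following policy. It serves the due jobs. Then, as long as regular capacity remains and the current queue $r$ has $B(r)>0$, it serves the first job of $r$.

**Theorem 1.** *Under A1 and A2, the following hold for every $K$ and $M$.*

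*(a) The policy $\pi^*$ is optimal.*

*(b) There are thresholds $s_j=s_j(x_{j+1},\dots,x_{K-1})\in\mathbb Z_+\cup\{\infty\}$ such that $\pi^*$ serves $y_0=x_0$ and*
$$y_j=\min\Big\{(x_j-s_j)^+,\ \Big(M-\sum_{i<j}y_i\Big)^+\Big\},\qquad 1\le j<K.\tag{4}$$
*Increasing an argument of $s_j$ by one lowers $s_j$ by zero or one.*

*(c) The number $Y(x)$ of jobs served early satisfies*
$$Y(x)\le Y(x+e_{K-1})\le\dots\le Y(x+e_1)\le Y(x)+1 .$$

*Proof.* (a) By Lemmas 2 and 3, it suffices to minimize $G(D^zx)$ over $z$. Raising $z$ by one lowers this value by $B(D^zx)$, which is nonincreasing in $z$ by Lemma 4. Hence $\pi^*$ selects the smallest minimizer.

(b) Let $q=x^{\ge j+1}$ and $s_j=\sup\{n\ge0:B(ne_j+q)\le0\}$, with $\sup\emptyset=0$. For $n\ge1$, Lemma 4 shows that $B(ne_j+q)>0$ if and only if $n>s_j$. This gives (4) when all jobs with lead time below $j$ are served.

If one of those jobs is left, then either the capacity is exhausted or $\pi^*$ has stopped at a queue $r\ge x^{\ge j}$ with $B(r)\le0$. In the second case $x_j\le s_j$. In both cases the two sides of (4) vanish. The last claim follows from Lemma 4 and
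$$ne_j+q\preceq ne_j+q+e_k\preceq(n+1)e_j+q\qquad(k>j).$$

(c) We have $Y(x)=\min\{(M-x_0)^+,\nu(x^{\ge1})\}$, where $\nu(r)$ is the number of $k\ge0$ with $B(D^kr)>0$. The function $\nu$ is nondecreasing for $\preceq$, and $r\preceq r+e_{K-1}\preceq\dots\preceq r+e_1$. Finally, $D(r+e_1)=r$ gives $\nu(r+e_1)\le\nu(r)+1$. ∎

For $K=2$ the threshold $s_1$ is a constant, and we recover Theorem 1 of Çavdar and Işık (2020).

### 4.2 The index

The thresholds above are expressed through the unknown function $h$. We now remove it.

Start with a nonempty queue $r\in\mathcal R$ and tag its first job. Operate the system in order of due date, without idling. Whenever the tagged job is served with regular capacity, pass the tag to the next job in the queue.

Formally, let $\kappa(x)=\min\{k:P_k(x)>M\}$, with $\min\emptyset=\infty$. Put $R_0=r$ and $J_0=\ell(r)$, and for $t\geq 1$ let
$$X_t=SR_{t-1}+a^t,\qquad R_t=D^{m(X_t)}X_t,\qquad J_t=\max\{J_{t-1}-1,\ \kappa(X_t)\}.\tag{5}$$
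Here $J_t$ is the lead time of the tagged job. The Markov chain $Z_t=(R_t,J_t)$ ends at the first time $\zeta$ at which $J_t=0$ (the tagged job goes to overtime) or $J_t=\infty$ (regular capacity clears the queue). Before $\zeta$, the queue $R_t$ contains a job with lead time $J_t$. Any $K$ consecutive periods without arrivals end the chain, so $\zeta$ has a geometric tail.

A stopping time $\tau$ of the arrival sequence is *admissible* if $1\le\tau\le\zeta$. Define
$$\gamma(r)=\inf_{\tau\text{ admissible}}\frac{\mathbb E\,C(\tau)}{\mathbb P(J_\tau=0)},\qquad C(\tau)=\sum_{t=0}^{\tau-1}d_{J_t},\tag{6}$$
where a ratio with denominator zero is $+\infty$. For linear costs, $C(\tau)=c_e\tau$. The definition involves neither $c_o$ nor any allocation decision.

To connect $\gamma$ with $B$, we examine one step of (5). Let $r\in\mathcal R$ have $r_j\ge1$. For a realization of $a$, let $x=Sr+a$ and let $(r',j')$ be the successor of $(r,j)$. Put
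$$\beta(r,j)=B(r^{\ge j}),\qquad F=h(x)-h(x-e_{j-1})-c(j-1).$$
The definition of $G$, Lemma 4 and (3) give
$$\Delta(r,j)+d_j=\mathbb EF,\qquad -c(j)\le\beta(r,j)\le\Delta(r,j)\le c_o-c(j).\tag{7}$$

**Lemma 5.** *Exactly one of the following cases occurs.*

*(i) $j=1$ and $x_0>M$. Then $j'=0$ and $F=c_o$.*

*(ii) $j\ge2$ and $P_{j-2}(x)\ge M$. Then $j'=j-1$, $\beta(r',j')\ge\beta(r,j)$ and $F\ge\Delta(r',j')$. The last inequality is an equality if $\beta(r,j)>0$.*

*(iii) $x_0\le M$ and $P_{j-2}(x)<M$. Then $j'=\ell(r')$, and either $F=B(r')^+$ or $F\ge\max\{\beta(r,j),B(r')\}$. The first alternative holds if $j=1$ or $\beta(r,j)>0$.*

The following theorem is our main result.

**Theorem 2.** *Assume A1 and A2, and let $K$, $M$ and $c_o>0$ be arbitrary. For every nonempty $r\in\mathcal R$,*
$$\text{either}\quad 0<B(r)\le c_o-\gamma(r)\qquad\text{or}\qquad c_o-\gamma(r)\le B(r)\le0.\tag{8}$$
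*In particular, $B(r)>0$ if and only if $\gamma(r)<c_o$. It is therefore optimal to serve the due jobs, and then to keep serving the first job of the remaining queue $r$ as long as regular capacity remains and $\gamma(r)<c_o$.*

*Proof.* **Suppose that $B(r)>0$.** Let $\tau^*$ be the first $t\ge1$ with $t=\zeta$ or $\beta(Z_t)\le0$. Since $\beta(Z_0)=B(r)$, we have $\beta(Z_t)>0$ for all $t<\tau^*$. The equalities of Lemma 5 therefore apply at these times.

In case (ii), $\beta(Z_{t+1})>0$, so $t+1<\tau^*$. In case (iii), either $R_{t+1}=0$ or $\beta(Z_{t+1})=\Delta(Z_{t+1})=B(R_{t+1})$. So in case (iii), $F=\Delta(Z_{t+1})$ if $t+1<\tau^*$, and $F=0$ otherwise. By (7), on $\{t<\tau^*\}$,
$$\Delta(Z_t)+d_{J_t}=\mathbb E\big[c_o\mathbf 1\{J_{t+1}=0\}+\Delta(Z_{t+1})\mathbf 1\{t+1<\tau^*\}\ \big|\ a^1,\dots,a^t\big].\tag{9}$$
The function $\Delta$ is bounded and $\mathbb E\zeta<\infty$. Taking expectations and summing over $t$ gives
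$$B(r)=c_o\,\mathbb P(J_{\tau^*}=0)-\mathbb E\,C(\tau^*).\tag{10}$$
The probability in (10) must be positive. Dividing by it yields $\gamma(r)\le c_o-B(r)$.

**Suppose that $b=B(r)\le0$.** For a state $(q,j)$ with $q\in\mathcal R$ and $q_j\ge1$, define
$$\mu(q,j)=\min\{b,\beta(q,j)\},\qquad \Phi(q,j)=\Delta(q,j)-\mu(q,j).$$
On terminal states set $\Phi(q,0)=c_o-b$ and $\Phi(q,\infty)=0$. By (7), $\Phi$ is bounded and nonnegative. Also $\Phi(Z_0)=0$.

We claim that every transition from $(q,j)$ to $(q',j')$ satisfies
$$F-\mu(q,j)\ge\Phi(q',j').\tag{11}$$

- In case (i), $F-\mu(q,j)\ge c_o-b$.
- In case (ii), $F\ge\Delta(q',j')$ and $\mu(q,j)\le\mu(q',j')$.
- In case (iii), $\Phi(q',j')=(B(q')-b)^+$, also when $q'=0$. Under either alternative, $F\ge B(q')$. Under either alternative, $F\ge\mu(q,j)$ as well, because $\mu(q,j)\le\min\{0,\beta(q,j)\}$. Hence $F-\mu(q,j)$ is at least $B(q')-b$ and at least $0$.

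This proves (11). By (7) and (11), $\Phi(Z_{t\wedge\zeta})-C(t\wedge\zeta)$ is a supermartingale with bounded increments that starts at zero. For every admissible $\tau$, optional stopping gives
$$\mathbb E\,C(\tau)\ge\mathbb E\,\Phi(Z_\tau)\ge(c_o-b)\,\mathbb P(J_\tau=0).$$
Thus $\gamma(r)\ge c_o-b$, which completes the proof of (8). The policy in the statement is therefore $\pi^*$. ∎

**Example.** Let $M=1$, $K=3$ and $c(j)=jc_e$ with $c_e>0$. From $r=(0,1,2)$, the chain reaches $J=0$ within two periods whatever the arrivals, so $\gamma(r)\le2c_e$. From $r=(0,1,0)$, the event $a^1=0$ gives $J_1=\infty$, so $\gamma(r)\ge c_e/\mathbb P(a\ne0)$. If $2c_e<c_o\le c_e/\mathbb P(a\neq0)$, the job due next period is served early in the first queue and not in the second. Thus $s_1$ does depend on $x_2$.

The formula for the index also shows how the policy responds to the parameters.

**Corollary 1.** *(a) Every threshold $s_j$ is nonincreasing in $c_o$ and nondecreasing in $M$. It is nonincreasing when $a$ increases in the usual multivariate stochastic order.*

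*(b) If $c(j)\ge c_o$, then $s_j=\infty$. Otherwise $s_j\le jM$.*

*Proof.* (a) Monotonicity in $c_o$ is immediate from Theorem 2. For the other claims, compare the system with a primed system that has $M'\le M$ and coupled arrivals $a'\ge a$. It suffices to show that $\gamma'(r)\le\gamma(r)$. For $k\ge1$,
$$(D^{m(x)}x)_k=\big(x_k-(M-P_{k-1}(x))^+\big)^+.\tag{12}$$
By induction, $R'_t\ge R_t$ and $J'_t\le J_t$ for $t\le\zeta\wedge\zeta'$. Given an admissible $\tau$, let $\tau'=\tau\wedge\zeta'$. Then $C'(\tau')\le C(\tau)$ by A2.

Suppose that $J_\tau=0$. If $\tau'=\tau$, then $J'_{\tau'}=0$. If $\tau'=\zeta'<\tau$, then $J'_{\tau'}\le J_{\tau'}<\infty$, so again $J'_{\tau'}=0$. The ratio in (6) is therefore no larger for $\tau'$ than for $\tau$.

Generate each $a^t$ from $a'^t$ and an independent uniform variable. Conditionally on these uniform variables, $\tau'$ is admissible for the primed system. Its ratio is thus at least $\gamma'(r)$.

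(b) The tag's lead time falls by at most one per period, so $C(\tau)\ge c(\ell(r))$ on $\{J_\tau=0\}$. Hence $\gamma(r)\ge c(\ell(r))$. If $\ell(r)=j$ and $r_j>jM$, then $J_t=j-t$ for all $t\le j$, and $\gamma(r)=c(j)$. ∎

## 5 Development of Computable Policies: Small Systems and Limited Look-Ahead

In this section we assume that $c(1)>0$. We first evaluate the index for $K=2$ and any $M$. A queue in $\mathcal R$ is then a number, and we let
$$Q_{kl}=\mathbb P(k+a_0\le M,\ k+a_0+a_1-M=l).$$

**Proposition 1.** *Let $K=2$. If $n>M$, then $\gamma(n)=c(1)$. If $1\le n\le M$, then $\gamma(n)=c(1)\alpha_n/\omega_n$, where $\alpha_l=\omega_l=1$ for $l>M$ and*
$$\alpha_k=1+\sum_{l\ge n}Q_{kl}\alpha_l,\qquad \omega_k=\mathbb P(k+a_0>M)+\sum_{l\ge n}Q_{kl}\omega_l\qquad(n\le k\le M).$$

*Proof.* The first claim was shown in the proof of Corollary 1(b). For the second, let $\tau$ be the first $t\ge1$ with $J_t=0$ or $R_t<n$. The displayed systems are the first-step equations for $\mathbb E\tau$ and $\mathbb P(J_\tau=0)$. Their solutions are unique because $\tau\le\zeta$ has a geometric tail. It remains to show that $\tau$ attains the infimum in (6). This is clear if $\gamma(n)=\infty$.

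Otherwise, choose $c_o=\gamma(n)$. Then (8) gives $B(n)=0$, and Lemma 4 gives $B(l)^+=B(l)$ for $l\ge n$ and $B(l)^+=0$ for $l<n$. Since $j=1$ in every nonterminal state, Lemma 5 shows that (9) holds with $\tau$ in place of $\tau^*$. Hence so does (10), which now reads $0=\gamma(n)\omega_n-c(1)\alpha_n$. ∎

For $M=1$ this gives
$$\gamma(1)=c(1)\,\frac{1+\mathbb P(a_0=0,\ a_1\ge2)}{1-\mathbb P(a_0=0,\ a_1\le1)} .$$
When $a_0$ and $a_1$ are independent and identically distributed, this is the critical cost in Proposition 1 and Corollary 1 of Çavdar and Işık (2020). In general, the distribution of $a_1$ enters as well.

For large $K$, the chain (5) still has many states. However, it need only be followed for a short time. If $c_o\le c(1)$, Corollary 1 shows that never serving early is optimal. Suppose therefore that $\rho=c_o/c(1)>1$. For $0<\varepsilon\le1$, set
$$w=\lceil\rho\rceil,\qquad N=\lceil\rho\ln(3\rho^3/\varepsilon)\rceil,\qquad L=N+w,\qquad \hat c=c_o+\varepsilon c(1)/2 .$$
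Let $\hat\gamma(r)$ be the infimum in (6) over those admissible $\tau\le N$ for which $J_t<w$ for all $t<\tau$. An empty infimum is $+\infty$. The *look-ahead policy* is the policy of Theorem 2 with the test $\gamma(r)<c_o$ replaced by $\hat\gamma(r)<\hat c$.

**Theorem 3.** *Under A1 and A2, with $1<\rho<\infty$ and $0<\varepsilon\leq 1$, the look-ahead policy has average cost at most $(1+\varepsilon)g$. Its decisions depend only on the jobs with lead time below $L$. Given the distribution of $(\min\{a_k,wM+1\})_{k<L}$, its test can be tabulated in $O\big(L^3(wM+2)^{2L}\big)$ arithmetic operations, for every $K$.*

*Proof.* We first show that $B(r)>0$ implies $\hat\gamma(r)<\hat c$. Take $\tau^*$ from the proof of Theorem 2, and let
$$\Psi_t=(c_o-\Delta(Z_t))\mathbf 1\{t<\tau^*\}.$$
On $\{t<\tau^*\}$, (7) and A2 give $J_tc(1)\le c(J_t)\le\Psi_t<c_o$. In particular, $J_t<w$. On the same event, (9) gives
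$$\mathbb E[\Psi_{t+1}\mid a^1,\dots,a^t]\le\Psi_t-c(1)\le(1-1/\rho)\Psi_t .$$
It follows that
$$\mathbb P(\tau^*>N)\le\frac{\mathbb E\Psi_N}{c(1)}\le\rho e^{-N/\rho}\le\frac{\varepsilon}{3\rho^2}.$$
Let $p=\mathbb P(J_{\tau^*}=0)$. By (10), $c(1)\le\mathbb EC(\tau^*)<c_op$, so $p>1/\rho$. Using the stopping time $\tau^*\wedge N$, we obtain
$$\hat\gamma(r)<\frac{c_op}{p-\varepsilon/(3\rho^2)}\le\frac{c_o}{1-\varepsilon/(3\rho)}\le c_o\Big(1+\frac{\varepsilon}{2\rho}\Big)=\hat c .$$

In any state $x$, the look-ahead policy therefore serves every job that $\pi^*$ serves. Each further job is served from a queue $r$ with $B(r)\le0$ and $\gamma(r)\le\hat\gamma(r)<\hat c$. By (8), such a service raises $G$ by $-B(r)<\varepsilon c(1)/2$, while its immediate cost is at least $c(1)$. The queue $\hat r$ left by the policy thus satisfies
$$u(x,\hat r)+\mathbb Eh(S\hat r+a)\le g+h(x)+\tfrac{\varepsilon}{2}\,u(x,\hat r).$$
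Average this inequality over time. The expected value of $h$ stays bounded, as shown in the proof of Lemma 3. The average cost is therefore at most $g/(1-\varepsilon/2)\le(1+\varepsilon)g$.

The two remaining claims are proved in Appendix B. ∎

## 6 Comparison with Fixed Thresholds

The threshold heuristic of Çavdar and Işık, before its policy improvement step, has the form (4) with constant $s_j$. For $K=2$ this class contains an optimal policy. Under A1, its worst-case loss grows at least linearly with the horizon.

**Proposition 2.** *For every $K\ge3$ and $\delta>0$, there is an instance with $M=1$, $c(j)=j$ and bounded batch arrivals satisfying A1 in which every policy (4) with constant thresholds costs more than $(K-1-\delta)g$.*

*Proof.* Fix $K$, let $p\downarrow0$, and put $c_o=p^{-2/3}$. The arrival vector is zero except for the following three batches.

| Type | Batch | Probability |
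|---|---|---|
| I | $e_{K-1}$ | $(K-1)p$ |
| II | $2e_{K-1}$ | $p$ |
| III | $e_1+\dots+e_{K-2}+2e_{K-1}$ | $p^{4/3}$ |

Call a batch *isolated* if no other batch arrives within $K$ periods of it. An isolated batch is alone in the system until it is completed. The other batches occur at rate $O(p^2)$, so they cost $O(p^{4/3})$ per period under any policy.

Consider the policy that uses a free server for the first job exactly when $P_k(r)>k$ for some $k$. It pays $0$, $1$ and $K-1$ for isolated batches of types I, II and III. Hence $g\le p+O(p^{4/3})$.

Now take any constant thresholds $s_1,\dots,s_{K-1}$.

- If some $s_j=0$, each isolated batch of type I is served early and costs at least $1$.
- If $s_{K-1}=1$, each isolated batch of type II costs at least $K-1$.
- Otherwise the server idles when an isolated batch of type III arrives. Its $K$ jobs then share $K-1$ periods, so it costs at least $c_o$.

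In all three cases, the average cost is at least $(K-1)p(1-O(p))$ for small $p$. ∎

The same argument shows that convexity cannot be dropped from Theorem 1. Suppose that $c\ge0$ and $d_{j+1}<d_j$ for some $j$. Let $M=1$, let $c_o$ be large and fixed, and let the only batch be $e_j+(j+1)e_{j+1}$, arriving with small probability.

An isolated batch avoids overtime only if all $j+2$ periods are used. In order of due date, its first two services cost $2c(j)$. Exchanging them costs $c(j+1)+c(j-1)<2c(j)$. Hence no policy that serves in order of due date is optimal.

## 7 Conclusion

For i.i.d. arrivals and convex early service costs satisfying A1 and A2, we have determined an optimal capacity allocation policy for every planning horizon. Each queue has a critical overtime cost, given by the index (6), above which its first job should be served early. The index yields monotone thresholds, their dependence on capacity and demand, and the solution of two-period systems with any number of servers. When early service is costly, it also yields near-optimal policies whose look-ahead does not grow with the horizon.

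Several questions remain open. We do not give a polynomial-time algorithm for the exact index, and the operation count in Theorem 3 is exponential in the cost ratio. The proof of Lemma 5 compares the same benefit function in consecutive periods, so it does not cover time-varying demand. It would also be of interest to know whether an index policy remains optimal with late service or several customer classes.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $G=T_af$. The expectation is finite by (2) and A1. Since $S(r+e_j)=Sr+e_{j-1}$, the first part of (2) gives the first part of (3). The second part of (2) and A2 give
$$G(r+e_{j+1})-G(r+e_j)\le d_j-d_{j+1}\le0 .$$
If $r=\partial v$, then
$$Sr+a=\partial\big[(v_1,\dots,v_K,v_K)+(0,P_0(a),\dots,P_{K-1}(a))\big].$$
For fixed $a$, the map from $v$ to the bracketed vector commutes with $\vee$ and $\wedge$. Hence $r\mapsto f(Sr+a)$ is multimodular. Taking expectations and subtracting a linear function preserve this property. ∎

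**Proof of Lemma 2.** Let $\Lambda$ be the lattice of nondecreasing integer vectors $(v_0,\dots,v_K)$ with $v_0=v_1$. For $v,v'\in\Lambda$,
$$v\le v',\quad v_1=v_1',\quad v_K=v_K'\quad\Longrightarrow\quad G(\partial v)\le G(\partial v').\tag{13}$$
To see this, raise coordinates $K-1,\dots,2$ of $v$, in that order and one unit at a time. The vector stays in $\Lambda$. Each step makes one job more urgent by one period, which does not decrease $G$ by (3).

Put $H(x)=T_sG(x)-\langle c,x\rangle$. We claim that, for $x=\partial\xi$,
$$H(x)=\min\big\{c_o(v_1-\xi_0-M)^++G(\partial v):\ v\in\Lambda,\ v\ge\xi,\ v_K=\xi_K\big\}.\tag{14}$$
Write $z=v_1-\xi_0=|x|-|\partial v|$. This quantity ranges from $x_0$ to $|x|$.

Every $r\in\mathcal R(x)$ equals $\partial v$ for the feasible vector $v_j=\xi_K-\sum_{k\ge j}r_k$. For this vector $z\le m(x)$, so $(z-M)^+=(x_0-M)^+$. Hence the right side of (14) is at most $H(x)$.

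Conversely, fix $z$. The smallest feasible vector is $v_j=\max\{\xi_j,\xi_0+z\}$, and it has $\partial v=D^zx$. By (13), it is optimal for this $z$. If $z>m(x)$, lowering $z$ by one saves $c_o$ and raises $G(D^zx)$ by at most $c_o$. The minimum is therefore attained at some $D^zx$ with $z\le m(x)$, and this queue lies in $\mathcal R(x)$. This proves (14) and the formula in the lemma.

The feasible pairs $(\xi,v)$ in (14) form a lattice. The objective is submodular on it, because a convex function of $v_1-\xi_0$ is submodular. If $v,v'$ are optimal for $\xi,\xi'$, then $v\vee v'$ and $v\wedge v'$ are feasible for $\xi\vee\xi'$ and $\xi\wedge\xi'$. It follows that $H$, and hence $T_sG$, is multimodular.

Passing from $x+e_{j+1}$ to $x+e_j$ raises $\xi_{j+1}$ by one. This only shrinks the feasible set in (14), so $H(x+e_{j+1})\le H(x+e_j)$. That is the second part of (2).

The first part of (2) is equivalent to
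$$-c(j)\le H(x+e_j)-H(x)\le c_o-c(j).$$
For $j=0$, lower $\xi_0$ by one in (14). The feasible set is unchanged, and the objective rises by $0$ or $c_o$.

For $j\ge1$, the upper bound follows from (3), since $r\in\mathcal R(x)$ implies $r+e_j\in\mathcal R(x+e_j)$. For the lower bound, let $r$ be optimal for $x+e_j$. If $r_j=0$, then $r\in\mathcal R(x)$. Otherwise $r-e_j\in\mathcal R(x)$ and $G(r-e_j)\le G(r)+c(j)$. ∎

**Proof of Lemma 3.** We use the standard span contraction argument. Let $T=T_sT_a$ and $V_n=T^n0$. Since $0\in\mathcal F$, Lemmas 1 and 2 give $V_n\in\mathcal F$. Put $\delta_n=V_{n+1}-V_n$.

For $n\ge K$ we have $0\le\delta_n\le c_o\mathbb E|a|$. Indeed, one may follow an optimal $n$-period policy and then serve only the due jobs, whose expected number is at most $\mathbb E|a|$.

Write $X^t$ for the controlled state. The difference $\delta_{n+K}(x)=T^KV_{n+1}(x)-T^KV_n(x)$ lies between the expectations of $\delta_n(X^K)$ under the two minimizing $K$-period policies. Under any policy, $X^K=0$ with probability at least $\eta=\mathbb P(a=0)^K$. Hence
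$$\sup\delta_{n+K}-\inf\delta_{n+K}\le(1-\eta)(\sup\delta_n-\inf\delta_n).$$
It follows that $h_n=V_n-V_n(0)$ converges uniformly to a function $h\in\mathcal F$. We have $Th_n=h_{n+1}+\delta_n(0)$, and $T$ is nonexpansive for the uniform distance. Thus $\delta_n(0)$ converges to a constant $g$, and $Th=g+h$.

Finally, $0\le h(x)\le c_o|x|$, and $\mathbb E|X^t|\le|X^0|+K\,\mathbb E|a|$ under every policy. So $\mathbb Eh(X^t)$ is bounded. Summing (1) along a trajectory shows that every policy has average cost at least $g$, with equality if it attains the minimum. ∎

**Proof of Lemma 4.** Let $r=\partial v$ and $1\le i\le j<K$. Obtain $v'$ from $v$ by subtracting one from coordinates $0,\dots,i$ and adding one to coordinates $j+1,\dots,K$. Multimodularity applied to $v$ and $v'$ gives
$$G(r+e_i)+G(r+e_j)\le G(r)+G(r+e_i+e_j).$$
This is the first claim.

For the second claim we may assume that $0\ne r\preceq r'$. Let $v=(0,P_0(r),\dots,P_{K-1}(r))$, and define $v'$ from $r'$ in the same way, so that $v\le v'$. With $\mathbf 1$ denoting the all-ones vector, $\partial(v\vee\mathbf 1)=Dr$ and $\partial(v'\vee\mathbf 1)=Dr'$. Multimodularity applied to $v'$ and $v\vee\mathbf 1$ gives
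$$G(Dr')+G(\partial\tilde v)\le G(r')+G(Dr),\qquad \tilde v=v'\wedge(v\vee\mathbf 1).$$
We have $\tilde v\ge v$ and $\tilde v_1=v_1=0$. Since $v_K\ge1$, also $\tilde v_K=v_K$. By (13), $G(\partial\tilde v)\ge G(r)$. Hence $B(r)\le B(r')$. ∎

**Proof of Lemma 5.** Put $i=j-1$ and $k=P_{i-1}(x)$, and note that $x_i\ge1$. The three cases are exhaustive and exclusive, and the stated values of $j'$ follow from (5).

By (1), $F=H(x)-H(x-e_i)$, with $H$ as in the proof of Lemma 2. In case (i), neither state has spare capacity and both leave the same queue, so $F=c_o$.

In the other two cases the overtime terms cancel. By Lemma 2, $F$ is then the difference between the minima of $G(D^zx)$ and of $G(D^z(x-e_i))$ over their feasible ranges of $z$. We will use
$$D^z(x-e_i)=\begin{cases}D^zx-e_i,&z\le k,\\ D^{z+1}x,&z\ge k.\end{cases}$$

Two further facts hold when $i\ge1$. First, $x^{\ge i}\ge S(r^{\ge j})\succeq r^{\ge j}$, so Lemma 4 gives
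$$B(x^{\ge i})\ge\beta(r,j).\tag{15}$$
Second, for $x_0\le z<k$, the queue $D^zx$ contains $x^{\ge i}$ and at least one more urgent job. Hence
$$D^zx\succeq D^zx-e_i\succeq x^{\ge i}.\tag{16}$$

*Case (ii).* Both minima are over $x_0\le z\le m(x)$, and $m(x)\le k$. Thus $(r')^{\ge i}=x^{\ge i}$, and (15) gives $\beta(r',j')\ge\beta(r,j)$.

For each such $z$, the two objectives differ by $\Delta(D^zx,i)\ge\Delta(r',i)$, by Lemma 4. Hence $F\ge\Delta(r',i)$. If $\beta(r,j)>0$, then (15), (16) and Lemma 4 show that both objectives decrease in $z$. Both minima are then attained at $z=m(x)$, and equality holds.

*Case (iii).* Let $\varphi(z)=G(D^zx)$ for $x_0\le z\le|x|$, and $\varphi(z)=\infty$ for $z>|x|$. By Lemma 4, $\varphi$ is convex. Since $r'=D^Mx$, every $n$ with $x_0\le n\le\min\{M,|x|\}$ satisfies
$$\min_{n\le z\le M}\varphi(z)-\min_{n\le z\le M+1}\varphi(z)=B(r')^+.\tag{17}$$

If $i=0$, then $x-e_0=Dx$, and $F$ is the left side of (17) with $n=x_0$.

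Suppose that $i\ge1$ and $B(x^{\ge i})>0$. By (15), this includes the case $\beta(r,j)>0$. By (16), the minimum for $x$ is attained at some $z\ge k+1$, and the minimum for $x-e_i$ at some $z\ge k$. Hence $F$ is the left side of (17) with $n=k+1$.

Finally, suppose that $i\ge1$ and $B(x^{\ge i})\le0$. Since $D^kx=x^{\ge i}$, the minimum for $x$ is attained at some $z\le k$. Using the same $z$ for $x-e_i$ gives
$$F\ge\Delta(D^zx,i)\ge B(x^{\ge i}).$$
The right side is at least $\beta(r,j)$ by (15). It is at least $B(r')$ because $r'\le x^{\ge i}$. ∎

## Appendix B. Computing the Look-Ahead Policy

Coordinates beyond $K-1$ are treated as zero. For states $(r,j)$ with $1\le j<w$ and $r_j\ge1$, set $U_0=0$ and
$$U_{t+1}(r,j)=-d_j+\mathbb E\big[\hat c\,\mathbf 1\{j'=0\}+U_t(r',j')^+\,\mathbf 1\{0<j'<w\}\big],\tag{18}$$
where $(r',j')$ is the successor under (5). This is the backward recursion for maximizing $\hat c\,\mathbb P(J_\tau=0)-\mathbb EC(\tau)$ over the stopping times that define $\hat\gamma$. Therefore $\hat\gamma(r)<\hat c$ if and only if $\ell(r)<w$ and $U_N(r,\ell(r))>0$.

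Let $n_k=M\min\{k,w\}+1$. We show by induction that $U_t(r,j)$ depends on $r$ only through $\min\{r_k,n_k\}$ for $1\le k<t+w$. The claim is trivial for $t=0$. For the induction step, recall that $x_k=r_{k+1}+a_k$.

- The value $\min\{j',w\}$ and the quantities $(M-P_{k-1}(x))^+$ for $k<w$ are determined by $j$ and by $\min\{x_i,M+1\}$ for $i<w$.
- For $1\le k<w$, (12) shows that $\min\{r_k',n_k\}$ is determined by these quantities and by $\min\{x_k,n_k+M\}$. Here $n_k+M=n_{k+1}$.
- If $j'<w$, then $P_{w-1}(x)>M$. For $k\ge w$ we then have $r_k'=x_k$ and $n_k=n_{k+1}$.

This proves the claim. It also shows that the arrivals enter $U_1,\dots,U_N$ only through $\min\{a_k,wM+1\}$ for $k<L$. The policy can therefore be computed as follows.

**Algorithm (look-ahead policy).**

1. Keep only coordinates $k<L$ of every queue and arrival vector, and cap each coordinate at $wM+1$.
2. Tabulate $U_1,\dots,U_N$ by (18), capping the queue after every transition.
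3. In state $x$, serve the $x_0$ due jobs and set $r=x^{\ge1}$.
4. While regular capacity remains, $\ell(r)<w$ and $U_N(r,\ell(r))>0$, serve the first job and replace $r$ by $Dr$. The table is read at the capped version of $r$.

Each of the $N$ tables has at most $w(wM+2)^L$ entries. Each entry is a sum of at most $(wM+2)^L$ terms, and each term takes $O(L)$ operations. The total is $O\big(L^3(wM+2)^{2L}\big)$, which completes the proof of Theorem 3. ∎
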